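# The Price of a Waypoint in High-Dimensional Informed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Informed planners shorten a solution by sampling states from a prolate hyperspheroid, and such sets are judged by their precision and recall. Both measures concern single states, but a path around an obstacle may need several.

This paper asks what each additional waypoint costs in $\mathbb R^n$. If every solution below a target cost has at least $k$ waypoints, then a planner that only connects its own uniform draws from the hyperspheroid needs $\Omega(\beta_k^n/\sqrt n)$ draws, where $\beta_k=\frac12\sqrt k\,(k+1)^{(k+1)/(2k)}$. One cube obstacle can force about $1.61^n$ samples, even with full recall and nearly perfect precision. The base is sharp. A fully connected version of Informed RRT\* approaches it when far from the optimum, both around one convex obstacle ($k=2$) and when unconstrained dimensions are added to a fixed problem with open free space (any $k$). In the second case the exponent is found for every target cost above the optimum.

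The paper also gives an exact uniform sampler of informed *paths* that takes $O(kn)$ expected time for $k\le n$. Around any one convex obstacle, it improves an initial cost $c_0$ to $\gamma$ times the optimum, $c^*$, in $O(n\log(c_0/c^*))\,e^{O(n/\gamma^2)}$ expected collision checks, provided $n$ and $\gamma$ exceed an absolute constant. No algorithm based on collision checks has a worst-case exponent of smaller order.

## I. Introduction

Sampling-based planners such as RRT\* [2] and Batch Informed Trees (BIT\*) [3] build solutions by connecting random states. Gammell, Barfoot, and Srinivasa [1] study which states are worth sampling when minimizing path length. They show that rejection sampling finds the useful states with a probability that falls factorially with the dimension, $n$, and they remove this loss by sampling a prolate hyperspheroid directly. Their planner, Informed RRT\*, has a best-case convergence rate of $(n-1)/(n+1)$.

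That rate suggests that dimension now costs only a factor of $n$. In the best case, however, every sample completes a better path on its own. This paper asks what happens when a better path needs two samples, or $k$ of them.

The geometry suggests a sharp change. A typical high-dimensional sample lies almost a full conjugate radius, $b$, from the start-goal axis, and two samples are almost orthogonal. A path through both travels about $(2+\sqrt2)b$ perpendicular to the axis, while a better path can afford only $2b$. Each sample could belong to a better path, but almost never to the same one.

Section II gives definitions and Section III reviews earlier work. Section IV measures and samples the set of short paths. Section V analyzes planners that sample states, Section VI analyzes a planner that samples paths, and Section VII discusses the limits of the results.

### A. Statement of Contributions

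This paper:

- Samples uniformly from the $k$-waypoint paths shorter than a given cost, and calculates the probability that $k$ informed states form such a path (Theorems 4 and 5).
- Proves an exponential lower bound for planners that connect uniform informed samples when two or more waypoints are needed. The bound *increases* with precision and recall (Theorem 6 and Corollary 7).
- Shows that its base is sharp for fully connected Informed RRT\*, and finds the exact exponential cost to that planner of adding unconstrained dimensions to a fixed problem (Theorems 8 and 10).
- Proves that sampling paths gives the best possible order of exponent around one convex obstacle, for dimensions and approximation ratios above a constant (Theorems 11 and 12).

## II. Informed States and Informed Paths

The problem is to find a short collision-free path from $\mathbf s$ to $\mathbf t$ in $\mathbb R^n$, $n\ge2$. The origin is their midpoint, the first axis passes through them, $c_{\min}:=\|\mathbf t-\mathbf s\|$, and $c^*$ is the infimum of the solution costs. Lebesgue measure is $\lambda$, and $\zeta_n$ is the measure of the unit $n$-ball. The letter $C$ denotes a positive constant that may change between appearances and is absolute unless stated otherwise.

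The following objects are from [1]. The *omniscient set*, $X_f(c)$, consists of the states on solutions of cost less than $c$. It lies in the prolate hyperspheroid
$$X_{\rm PHS}(c):=\{\mathbf x:\|\mathbf x-\mathbf s\|+\|\mathbf t-\mathbf x\|<c\},$$
which has conjugate radius $b(c):=\frac12\sqrt{c^2-c_{\min}^2}$ and measure $\frac12\zeta_n c\,b(c)^{n-1}$. The *precision* of a set is the fraction of it that lies in the omniscient set. Its *recall* is the fraction of the omniscient set that it covers.

**Definition 1 (Informed path set).** Waypoints $\mathbf x_1,\dots,\mathbf x_k$ define a polygonal path from $\mathbf x_0:=\mathbf s$ to $\mathbf x_{k+1}:=\mathbf t$, with edge lengths $\ell_j:=\|\mathbf x_{j+1}-\mathbf x_j\|$ and length $L:=\sum_{j=0}^k\ell_j$. The *informed path set* is
$$\Pi_k(c):=\{(\mathbf x_1,\dots,\mathbf x_k)\in\mathbb R^{nk}:L<c\}.$$

This set contains every $k$-waypoint solution of cost less than $c$. It satisfies $\Pi_1(c)=X_{\rm PHS}(c)$ and $\Pi_k(c)\subseteq X_{\rm PHS}(c)^k$.

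**Definition 2 (State-sampling planner).** A *state-sampling planner* generates random states and only returns polygonal solutions whose waypoints are among them. It may be given an initial cost bound, $c_0$. Its current cost, $c_i$, is the smaller of this bound and the cost of its best solution.

Examples include BIT\*, as well as RRT\* and Informed RRT\* with no maximum edge length. Upper bounds for state sampling are proved for the following planner.

**Definition 3 (Fully connected Informed RRT\*).** This planner searches $\mathbb R^n$, starting from the tree $\{\mathbf s\}$ and a finite bound, $c_0$. Each *draw* is uniform in $X_{\rm PHS}(c_i)$ and is counted even if it is in collision. A draw that can see the tree is attached to the visible vertex that minimizes its cost-to-come. It then rewires the tree and attempts a connection to the goal. Vertices in $X_{\rm PHS}(c_i)$ are never pruned.

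This is the infinite-radius configuration analyzed in [1], except that a sample is not discarded merely because its nearest vertex is hidden.

## III. Prior Work

### A. Sample Complexity

The convergence rates in [1] are best-case bounds, attained without obstacles. Janson et al. [4] bound the obstacle-free convergence of uninformed planners in a fixed dimension. Tsao et al. [5] show that a roadmap needs at least exponentially many samples to solve every problem of a given small clearance. Their proof places a trap where the samples leave a gap.

The lower bound here needs no trap or narrow passage. It holds for one fixed convex obstacle and for distributions that adapt to the current solution, and its base is sharp.

### B. Smaller Sampling Domains

Several planners sample subsets of the informed set. These are defined by intermediate vertices [6], by sections of the current solution [7], or by a neighbourhood of that solution [8]. Their speed is evaluated experimentally.

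This paper gives a formal reason to leave the uniform distribution. On some problems, uniform sampling can only be efficient if it uses sets with exponentially small recall.

### C. Sampling Paths

Kobilarov [9] samples trajectories from a fitted distribution, and Cantarella and Schumacher [10] sample closed polygons with fixed edge lengths. Vectors with a prescribed sum and total length also form the phase space of massless particles, which Kleiss et al. [11] sample directly. Related measures appear in Pearson–Dirichlet random walks [12].

Section IV adapts these tools. Its proposal distribution is the phase-space measure, written in the standard light-front variables [13]. It adds a rejection step that makes the result uniform on $\Pi_k(c)$, and it bounds the cost of that step.

## IV. The $L^2$ Informed Path Set

### A. Direct Sampling

Write edge $j$ as $(a_j,\mathbf w_j)\in\mathbb R\times\mathbb R^{n-1}$ and let $\alpha:=(n-1)/2$. Sums and products over edges run from $0$ to $k$.

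**Alg. 1:** $\mathtt{SamplePath}(k,c)$

1. Draw $(\tau_0,\dots,\tau_k)\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$.
2. Draw independent $\mathbf g_j\sim\mathcal N(\mathbf 0,\tau_j\mathbf I_{n-1})$ and set $\mathbf u_j\gets\mathbf g_j-\tau_j\sum_i\mathbf g_i$.
3. Draw $U\sim\mathcal U[0,1]$ and set $M\gets2b(c)\,U^{1/(k(n-1))}$.
4. Set $\mathbf w_j\gets M\mathbf u_j\big/\sqrt{\sum_i\|\mathbf u_i\|^2/\tau_i}$.
5. Set $L\gets\sqrt{M^2+c_{\min}^2}$ and $\phi_j\gets\tau_j(L+c_{\min})$.
6. Set $a_j\gets\frac12(\phi_j-\|\mathbf w_j\|^2/\phi_j)$ and $\ell_j\gets\frac12(\phi_j+\|\mathbf w_j\|^2/\phi_j)$.
7. With probability $W:=(k+1)^{k+1}\prod_j\ell_j\big/(Lc^k)$, return the path with edges $(a_j,\mathbf w_j)$. Otherwise start again.

**Theorem 4 (Direct sampling of informed paths).** *Let $k\ge1$ and $c>c_{\min}\ge0$. Alg. 1 returns a uniform sample of $\Pi_k(c)$. Each attempt uses $O(kn)$ operations and standard random variates, and is accepted with probability*
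$$A\ge e^{-(2k+3)/(n-1)}.$$
*The measure of the set is*
$$\lambda(\Pi_k(c))=A\,\frac{c^k\,(2b(c))^{k(n-1)}\,\zeta_{k(n-1)}\,\Gamma(\alpha)^{k+1}}{(k+1)^{k+1}\,\Gamma((k+1)\alpha)}.\tag{1}$$

*Proof.* See Appendix A. ∎

The expected number of attempts is therefore bounded for $k\le n$, and it tends to one for fixed $k$ as $n$ grows.

### B. Assembling Paths from States

Independent uniform states in the hyperspheroid form a $k$-waypoint path shorter than $c$ with probability
$$p_k:=\lambda(\Pi_k(c))\big/\lambda(X_{\rm PHS}(c))^k.$$
Its decay is governed by
$$\beta_k:=\tfrac12\sqrt k\,(k+1)^{\frac{k+1}{2k}}.$$
This sequence is increasing, with $\beta_1=1$, $\beta_2=(27/4)^{1/4}\approx1.61$, $\beta_3\approx2.18$, and $\beta_k\sim k/2$.

**Theorem 5 (The probability of assembling a shorter path).** *For all $n\ge2$, $k\ge1$, and $c>c_{\min}$,*
$$C^{-1}n^{\frac{k-1}{2k}}\beta_k^{-n}\le p_k^{1/k}\le C\,n^{\frac{k-1}{2k}}\beta_k^{-n}.$$

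*Proof.* The duplication formula gives $\zeta_n=2^n\pi^\alpha\Gamma(\alpha+1)/n!$. With (1), this yields
$$p_k=\frac{A\,\Gamma(\alpha)\,(n!)^k}{(k+1)^{k+1}\alpha^k\,\Gamma(k\alpha+1)\,\Gamma((k+1)\alpha)}.\tag{2}$$
Write $n!=n\,\Gamma(2\alpha+1)$ and apply Stirling's formula, $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{O(1/x)}$. Then
$$p_k=e^{O(k/n)}\,\frac{(n/\alpha)^k(4\pi\alpha)^{k/2}}{(k+1)^{k+1/2}\sqrt{2\pi k\alpha}}\;\beta_k^{-k(n-1)}.$$
Take $k$-th roots and use $2\le n/\alpha\le4$ and $1/3\le\beta_k/(k+1)\le1$. ∎

These bounds do not depend on the current cost. In $\mathbb R^{14}$, the dimension of the manipulation experiments in [1], formula (2) gives $p_2<1.2\times10^{-5}$ and $p_3<3.3\times10^{-13}$.

## V. The Cost of Sampling States

### A. A Lower Bound

**Theorem 6 (The waypoint curse of dimensionality).** *Suppose that every polygonal solution of cost less than $c$ has at least $k\ge1$ waypoints. Consider a state-sampling planner whose samples, while $c_i\ge c$, have density at most $1/(q\,\lambda(X_{\rm PHS}(c)))$ given the past, apart from atoms at the start or goal. The probability that it finds a solution of cost less than $c$ within $N$ samples is at most*
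$$\left(\frac{C\sqrt n\,N}{q\,\beta_k^n}\right)^k.$$
*The density condition holds with $q=1$ for uniform draws from $X_{\rm PHS}(c_i)$. For uniform samples from any sets whose recall is at least $q_0$, it holds with*
$$q=q_0\cdot\mathrm{Precision}(X_{\rm PHS}(c)).$$

*Proof.* Ignore the samples taken after the planner succeeds. By successive conditioning, any $j$ samples with distinct indices have joint density at most $(q\,\lambda(X_{\rm PHS}(c)))^{-j}$ away from the atoms.

Deleting the loops of a solution of cost less than $c$ leaves $j\ge k$ distinct waypoints that differ from $\mathbf s$ and $\mathbf t$. There are at most $N^j$ ordered choices of their indices. By Theorem 5, the probability of success is at most
$$\sum_{j\ge k}(N/q)^jp_j\le\sum_{j\ge k}x^j,\qquad x:=\frac{C\sqrt n\,N}{q\,\beta_k^n}.\tag{3}$$
This is at most $(2x)^k$ if $x\le1/2$. Otherwise $(2x)^k>1$ and there is nothing to prove.

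Finally, a set with recall at least $q_0$ has measure at least $q_0\lambda(X_f(c_i))\ge q_0\lambda(X_f(c))$. This gives the stated value of $q$. ∎

The next example enlarges the obstacle in the toy problem of [1] until it touches the start and goal.

**Corollary 7 (Precision and recall are not sufficient).** *Let the only obstacle be $(-\frac12,\frac12)^n$ with $n\ge10$, and let $\mathbf t=-\mathbf s=(\frac12,0,\dots,0)$, so that $c^*\le2$. Let $c\ge n^2$, and let the domain be bounded and contain $X_{\rm PHS}(c)$. Then $X_{\rm PHS}(c)$ has full recall and precision at least $1-5/n$. Nevertheless, a state-sampling planner that uniformly samples sets of full recall needs $\Omega(\beta_2^n/\sqrt n)$ samples to reach a cost below $c$ with probability $1/2$.*

*Proof.* States visible from $\mathbf s$ have first coordinate at most $-\frac12$, and states visible from $\mathbf t$ have first coordinate at least $\frac12$. Every polygonal solution therefore has at least two waypoints.

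Every free state, $\mathbf x$, sees the centre of some face of the cube, and each such centre lies on a solution of cost $2$. Hence $\mathbf x$ lies on a path around the obstacle of length at most
$$2+2\left(\|\mathbf x\|+\tfrac12\right)\le\|\mathbf x-\mathbf s\|+\|\mathbf t-\mathbf x\|+3.$$
It follows that $\lambda(X_f(c))\ge\lambda(X_{\rm PHS}(c-3))-1$. A hyperspheroid of transverse diameter $c'$ here lies between the concentric balls of diameters $c'-1$ and $c'$. The precision is therefore at least
$$(1-4/c)^n-\left(\sqrt n/(c-1)\right)^n\ge1-5/n.$$
Theorem 6 completes the proof. ∎

The target $c$ may be arbitrarily large, so these planners guarantee no approximation ratio that is independent of the domain within $1.6^n$ samples when $n$ is large. This includes a planner that samples the omniscient set itself. By Theorem 6, a polynomial number of uniform samples can suffice here only if some of the sampled sets have exponentially small recall.

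### B. Matching Upper Bounds

**Theorem 8 (Sharpness for one convex obstacle).** *For every $\varepsilon>0$ there is a $\gamma$ with the following property. Suppose that the only obstacle is open and convex and that the current cost is at least $\gamma c^*$. Then fully connected Informed RRT\* halves its cost within $((1+\varepsilon)\beta_2)^n$ draws, with probability tending to one as $n\to\infty$, uniformly over such problems.*

*Proof.* See Appendix C. ∎

The effect of dimension can be isolated by adding coordinates that have no influence on collisions. These do not change the optimal cost.

**Definition 9 (Extrusion and thickness).** Let $F\subset\mathbb R^d$ be an open free space in which $\mathbf s$ and $\mathbf t$ are connected, but not by a straight edge. Its *extrusion* to $\mathbb R^n$ is $F\times\mathbb R^{n-d}$.

For a positive semidefinite $k\times k$ matrix, $\mathbf G$, with principal submatrices $\mathbf G_S$, let
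$$\theta(\mathbf G):=\min_{\emptyset\ne S\subseteq\{1,\dots,k\}}(\det\mathbf G_S)^{1/(2|S|)}.$$
The *thickness* of a path with waypoints $(\mathbf z_j,\mathbf y_j)\in\mathbb R^d\times\mathbb R^{n-d}$ is $\theta(\mathbf G)$ for the Gram matrix $G_{ij}=\mathbf y_i\cdot\mathbf y_j$. Let $\theta_F(c)$ be the supremum of the thicknesses of polygonal solutions of cost less than $c$, over all $k$ and $n$.

The function $\theta_F$ is nondecreasing and at most $b(c)$. It is positive for $c>c^*$, since a polygonal solution in $F$ can be lifted with small, linearly independent $\mathbf y_j$.

**Theorem 10 (The exact cost of unconstrained dimensions).** *Fix $F$ as in Definition 9 and fix $c^*<c\le c_0$. Let $D_n$ be the number of draws that fully connected Informed RRT\* takes to find a solution of cost less than $c$ in the extrusion to $\mathbb R^n$. Then, in probability,*
$$D_n^{1/n}\to\sup_{c\le c'\le c_0}\frac{b(c')}{\theta_F(c')}.$$
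*If $k$ is the least number of waypoints of any polygonal solution in $F$, then $b(c')/\theta_F(c')\ge\beta_k$ for every $c'>c^*$, and this ratio tends to $\beta_k$ as $c'\to\infty$.*

*Proof.* See Appendix C. ∎

Far from the optimum, the limiting exponent therefore depends on the obstacles only through the number of turns that they force.

## VI. The Cost of Sampling Paths

The factor $\beta_k^n$ is the cost of waiting for independent states to fit together. Alg. 1 generates states that always do.

**Alg. 2:** Informed path sampling. Starting from the cost $c_0$, repeat:

1. Choose $k\in\{1,\dots,n\}$ with probability proportional to $2^{-k}$.
2. Call $\mathtt{SamplePath}(k,c_i)$.
3. If the path is collision free, make it the current solution.

An iteration takes $O(n)$ operations and at most three edge checks in expectation. The bounds below also hold if another planner is interleaved and shares the current cost.

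**Theorem 11 (Informed path sampling among convex obstacles).** *Let the domain be $\mathbb R^n$.*

*(i) Suppose that the only obstacle is open and convex, that $n,\gamma\ge C$, and that $c_0\ge\gamma c^*$. The expected number of iterations for Alg. 2 to reach a cost below $\gamma c^*$ is at most*
$$C\,n\log(c_0/c^*)\,e^{Cn/\gamma^2}.$$

*(ii) Suppose that there are $m$ convex obstacles and a solution with $k\ge1$ waypoints, cost $L_0$, and clearance $\rho\in(0,L_0]$. Let $d=(k+1)m+1$, and let $C$ depend on $k$ and $m$. If $n\ge C$ and $CL_0\le c\le c_0$, then the expected number of iterations to reach a cost below $c$ is at most*
$$C\,n\log(2c_0/c)\left(\frac{c_0}{\rho\sqrt n}\right)^{kd}e^{CnL_0^2/c^2}.$$

*Proof.* See Appendix D. ∎

Around the cube of Corollary 7, Alg. 2 reaches the ratio $\sqrt n$ in $O(n\log c_0)$ expected iterations. The exponent that remains in part (i) is unavoidable. The proof uses the hidden-cap argument known from oracle bounds for the radii of convex bodies [14].

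**Theorem 12 (A lower bound for all algorithms).** *Let $n\ge3$ and $\gamma>1$. Consider a randomized algorithm that is given a solution of cost at most $2\gamma c^*$ and otherwise learns about the obstacle only through at most $N$ edge checks. There is a problem with one open convex obstacle on which it returns a solution of cost less than $\gamma c^*$ with probability at most $(N+1)e^{-(n-2)/(2\gamma^2)}$.*

*Proof.* Let $c_{\min}=1$ and $R:=\gamma(2n+1)/2$. For a unit vector $\mathbf u\in\mathbb R^{n-1}$, define
$$K:=\{(x,\mathbf y):|x|<\tfrac14,\ \|\mathbf y\|<R\},\qquad K_{\mathbf u}:=K\cap\{\mathbf u\cdot\mathbf y<n\}.$$
The obstacle $K_{\mathbf u}$ has $2n\le c^*\le2n+1$. Every path that avoids $K$ has length at least $2R\ge\gamma c^*$. Give the algorithm a fixed path around $K$ of length $2R+1\le2\gamma c^*$.

Fix the algorithm's randomness and run it against $K$. Mark one point of $K$ on each checked edge that meets $K$, and one on the output if it meets $K$. If all the marked points lie in $K_{\mathbf u}$, then the run against $K_{\mathbf u}$ is identical and fails.

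For $\mathbf u$ uniform on the unit sphere of $\mathbb R^{n-1}$, a fixed unit vector $\mathbf v$, and $0\le h<1$, it is known that $P(\mathbf u\cdot\mathbf v\ge h)\le e^{-(n-1)h^2/2}$ [15, Lemma 2.2]. Taking $h=n/R$, each marked point lies outside $K_{\mathbf u}$ with probability at most $e^{-(n-2)/(2\gamma^2)}$. A union bound proves the claim on average over $\mathbf u$, and hence for some $\mathbf u$. ∎

When $\log(c_0/c^*)$ is polynomial in $n$, the best ratio that polynomially many edge checks can guarantee around one convex obstacle is therefore of order $\sqrt{n/\log n}$. Alg. 2 attains it.

## VII. Discussion & Conclusion

Direct sampling removes the factorial cost of finding informed states [1]. An exponential cost of combining them remains whenever a better solution needs two or more waypoints. Precision and recall do not detect this cost because they describe one state at a time. This is consistent with the theorems of [1], whose rates are best cases. Sampling $\Pi_k(c)$ avoids the cost of combination while retaining every better $k$-waypoint path.

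The results have several limits. Theorem 6 does not cover planners that create waypoints by steering with a finite step, shortcutting, or local optimization. Theorems 8 and 10 concern the planner of Definition 3, and their upper bounds are not proved for planners that discard samples hidden from their nearest vertex. The exponents in Theorems 11(i) and 12 agree only up to a constant factor. No experiments were run, so the dimension at which path sampling becomes useful in practice is not known.

## Appendix A: Proof of Theorem 4

*Coordinates.* The map from the waypoints to the edges $(a_j,\mathbf w_j)_{j=1}^k$ preserves measure. Ignore the null set on which some $\mathbf w_j$ vanishes, and define
$$\phi_j:=\ell_j+a_j,\qquad\phi:=\sum_j\phi_j,\qquad\tau_j:=\phi_j/\phi.$$
Since $\ell_j-a_j=\|\mathbf w_j\|^2/\phi_j$, summing over the edges gives $\phi=L+c_{\min}$ and
$$Q_\tau(\mathbf w):=\sum_j\|\mathbf w_j\|^2/\tau_j=L^2-c_{\min}^2.$$
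Steps 5 and 6 invert this change of variables, with $M^2=Q_\tau(\mathbf w)$. The set $\Pi_k(c)$ thus corresponds to pairs with $\tau$ in the open simplex and $\mathbf w$ in the ellipsoid
$$\mathcal E_\tau:=\Big\{\mathbf w:\sum_j\mathbf w_j=\mathbf 0,\ Q_\tau(\mathbf w)<4b^2\Big\},\qquad b=b(c).$$

*Jacobian.* Fix $\mathbf w$ and temporarily let $a:=\sum_ja_j$ vary. Then $da_j/d\phi_j=\ell_j/\phi_j$ and $d\phi_0\cdots d\phi_k=\phi^k\,d\phi\,d\tau$, where $d\tau=d\tau_1\cdots d\tau_k$. Also $a=\frac12(\phi-Q_\tau/\phi)$, so $\partial a/\partial\phi=L/\phi$. Combining these and restricting to $a=c_{\min}$ gives
$$da_1\cdots da_k=\frac{\prod_j\ell_j}{L\prod_j\tau_j}\,d\tau.\tag{4}$$

*Proposal density.* In the variables $\mathbf w_1,\dots,\mathbf w_k$, the form $Q_\tau$ acts on each of the $n-1$ coordinates through the matrix
$$\mathrm{diag}(1/\tau_1,\dots,1/\tau_k)+\mathbf 1\mathbf 1^T/\tau_0.$$
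Its determinant is $1/\prod_j\tau_j$, so $\lambda(\mathcal E_\tau)=\zeta_{k(n-1)}(2b)^{k(n-1)}\prod_j\tau_j^\alpha$.

With respect to $Q_\tau$, Step 2 projects a standard Gaussian orthogonally onto $\{\sum_j\mathbf w_j=\mathbf 0\}$. Steps 3 and 4 therefore make $\mathbf w$ uniform in $\mathcal E_\tau$. The pair $(\tau,\mathbf w)$ has density $1/(Z\prod_j\tau_j)$, where
$$Z:=\zeta_{k(n-1)}(2b)^{k(n-1)}\,\Gamma(\alpha)^{k+1}/\Gamma((k+1)\alpha).$$
By (4), the proposed path has density $L/(Z\prod_j\ell_j)$.

The inequality of arithmetic and geometric means gives $W\le(L/c)^k\le1$. Multiplying the density by $W$ gives the constant $(k+1)^{k+1}/(Zc^k)$. Accepted paths are therefore uniform, and integrating this constant gives (1).

*Acceptance.* By Jensen's inequality,
$$\log A\ge k\,E\log(L/c)+\sum_jE\log\big((k+1)\ell_j/L\big).$$
Since $L/c\ge M/(2b)$, the first term is at least $-1/(n-1)$.

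Let $\tau_j':=\|\mathbf u_j\|^2/(\tau_jQ_\tau(\mathbf u))$. Step 6 gives
$$\frac{\ell_j}{L}=\frac{L+c_{\min}}{2L}\,\tau_j+\frac{L-c_{\min}}{2L}\,\tau_j',\tag{5}$$
a convex combination whose weights are independent of $(\tau_j,\tau_j')$. Given $\tau$, the variables $\|\mathbf u_j\|^2/(\tau_j(1-\tau_j))$ and $Q_\tau(\mathbf u)$ are chi-squared with $2\alpha$ and $2k\alpha$ degrees of freedom. In terms of the digamma function,
$$E\log\tau_j'=E\log(1-\tau_j)+\psi(\alpha)-\psi(k\alpha)=\psi(\alpha)-\psi((k+1)\alpha)=E\log\tau_j.$$
Concavity of the logarithm and the bounds $\log x-1/x<\psi(x)<\log x$ now give $E\log((k+1)\ell_j/L)\ge-1/\alpha$. Hence $\log A\ge-(2k+3)/(n-1)$. ∎

## Appendix B: Corridors

The upper bounds use families of solutions that constrain only a few coordinates.

**Definition 13 (Corridor).** A *$(k,d,r,\rho)$-corridor* consists of a $d$-dimensional linear subspace, $E$, containing $\mathbf s$ and $\mathbf t$, and open balls $B_1,\dots,B_k\subset E$ of radius $\rho$. The balls, the start, and the goal lie within distance $r$ of the origin. Writing $\mathbf x_j=(\mathbf z_j,\mathbf y_j)\in E\times E^\perp$, a path *follows* the corridor if $\mathbf z_j\in B_j$ for all $j$. Every such path must be collision free.

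**Lemma 14 (Corridors among convex obstacles).** *(i) A solvable problem with one open convex obstacle and $n\ge4$ has a $(2,4,r,r/9)$-corridor for every $r\ge3c^*$. (ii) A problem as in Theorem 11(ii) with $n\ge d$ has a $(k,d,L_0/2+\rho,\rho)$-corridor.*

*Proof.* (i) Assume that the obstacle, $K$, is nonempty. For a free state $\mathbf p$, let $\mathcal V(\mathbf p)$ be the set of unit vectors $\mathbf u$ with $\mathbf u\cdot\mathbf x<\mathbf u\cdot\mathbf p$ for all $\mathbf x\in K$. This set is nonempty and is closed under normalized convex combinations. The graph of $\mathcal V$ is closed because $K$ is open.

Choose $\mathbf u_0\in\mathcal V(\mathbf s)$ and $\mathbf u_2\in\mathcal V(\mathbf t)$. If $\mathbf u_0\cdot\mathbf u_2\ge-1/\sqrt2$, let $\mathbf p=\mathbf s$ and $\mathbf u_1=\mathbf u_0$.

Otherwise, consider an optimal path. The points at which $\mathcal V$ contains a vector with $\mathbf u\cdot\mathbf u_0\ge0$ form a nonempty closed set, as do the points at which it contains one with $\mathbf u\cdot\mathbf u_0\le0$. The two sets cover the path and so share a point, $\mathbf p$. A convex combination gives $\mathbf u_1\in\mathcal V(\mathbf p)$ orthogonal to $\mathbf u_0$, and then $|\mathbf u_1\cdot\mathbf u_2|<1/\sqrt2$.

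In both cases $\mathbf u_{j-1}\cdot\mathbf u_j\ge-1/\sqrt2$ for $j=1,2$. The unit bisector, $\mathbf v_j$, of $\mathbf u_{j-1}$ and $\mathbf u_j$ therefore has inner product greater than $3/8$ with each.

Let $H_0,H_1,H_2$ be the free closed half-spaces defined by these normals at $\mathbf s,\mathbf p,\mathbf t$. These three points have norm at most $c^*/2$, so $H_j\supseteq\{\mathbf x:\mathbf u_j\cdot\mathbf x\ge c^*/2\}$. Let $E$ contain $\mathbf t$ and the three normals, and let $B_j$ have centre $8r\mathbf v_j/9$ and radius $r/9$. Since $r/3-r/9\ge c^*/2$, every state that projects into $B_j$ lies in $H_{j-1}\cap H_j$. Edge $j$ of a path that follows the corridor thus lies in $H_j$.

(ii) For each edge and each obstacle, the open $\rho$-neighbourhood of the edge lies in an open half-space that misses the obstacle. Let $E$ contain $\mathbf t$ and these $(k+1)m$ normals, and centre $B_j$ at the projection of waypoint $j$. Every edge of a path that follows the corridor remains in its $m$ half-spaces. The original waypoints have norm at most $L_0/2$. ∎

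## Appendix C: Proofs of Theorems 8 and 10

The first lemma follows the second-moment argument for small subgraphs of random graphs [16, Ch. 3]. Thickness plays the role of the densest subgraph.

**Lemma 15 (Finding a thick solution).** *Fix $k$, $d$, $\rho$, $\varepsilon>0$, costs $c'\le c$, a positive definite $k\times k$ matrix $\mathbf G$, and a neighbourhood of $\mathbf G$. Suppose that a problem has a $(k,d,r,\rho)$-corridor, and that every path following it whose $\mathbf y_j$ have their Gram matrix in this neighbourhood costs less than $c'$. From any current cost of at most $c$, fully connected Informed RRT\* reaches a cost below $c'$ within $kN$ draws, where*
$$N:=\left\lceil\big((1+\varepsilon)\,b(c)/\theta(\mathbf G)\big)^n\right\rceil,$$
*with probability tending to one as $n\to\infty$, uniformly over such problems.*

*Proof.* Write $b=b(c)$. The paths in the statement lie in $X_{\rm PHS}(c)$, so $\sqrt{G_{11}}\le b\le c/2$ and $\lambda(X_{\rm PHS}(c))=e^{o(n)}\zeta_nb^n$. Also, $\zeta_{n-j}=e^{o(n)}\zeta_n$ for fixed $j$. All error terms below depend only on the fixed data.

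Let $\mathbf T$ be the lower-triangular Cholesky factor of $\mathbf G$. Call a path *good* if it follows the corridor and the Cholesky factor of its Gram matrix is within $\delta$ of $\mathbf T$ in every entry. For small $\delta$, good paths are solutions of cost less than $c'$.

Let $\xi_1,\xi_2,\dots$ be independent and uniform in $X_{\rm PHS}(c)$. Given its predecessors, the vector $\mathbf y_j$ of a good path has $j-1$ Gram–Schmidt coordinates in a cube of width $2\delta$. Its remaining coordinates lie in a shell with radii $T_{jj}\pm\delta$. The probability, $p$, that $(\xi_1,\dots,\xi_k)$ is good therefore satisfies
$$p\ge e^{-o(n)}(\det\mathbf G)^{n/2}b^{-kn}.$$

Now fix the waypoints indexed by a nonempty set, $S$, and order the others after them. Let $h_j$ be the distance from $\mathbf y_j$ to the span of its predecessors when the Gram matrix is exactly $\mathbf G$. Then $\prod_{j\notin S}h_j^2=\det\mathbf G/\det\mathbf G_S$.

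Choose $\delta$ so that, for every $S$, these distances are at most $(1+\varepsilon)^{1/(2k)}h_j$ on good paths. The other coordinates of each waypoint are bounded and number at most $d+k$. The conditional probability of a good path is therefore at most
$$p_S:=e^{o(n)}(1+\varepsilon)^{n/2}\left(\frac{\det\mathbf G}{\det\mathbf G_S}\right)^{n/2}b^{-(k-|S|)n}.$$

Divide $\xi_1,\dots,\xi_{kN}$ into $k$ consecutive blocks. Let $Y$ count the good paths that take waypoint $j$ from block $j$, so that $E[Y]=N^kp$. Grouping pairs of paths by their shared waypoints, Chebyshev's inequality gives
$$P(Y=0)\le\sum_{S\ne\emptyset}\frac{p_S}{N^{|S|}p}\le\sum_{S\ne\emptyset}e^{o(n)}(1+\varepsilon)^{n/2-n|S|}\to0.$$

Couple the planner to this sequence by using $\xi_i$ as draw $i$ when it lies in the current hyperspheroid, and using a fresh uniform draw otherwise. Suppose that $Y>0$ and that the cost is still at least $c'$ after $kN$ draws. The waypoints of a good path were then drawn in order, and none could be pruned. By induction, each entered the tree with a cost-to-come no greater than its distance along that path. The last one gave a solution of cost less than $c'$, a contradiction. ∎

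**Lemma 16 (The regular polygon).** *For every $L_\perp>0$, there is a closed polygon $\mathbf 0,\mathbf y_1,\dots,\mathbf y_k,\mathbf 0$ in $\mathbb R^k$ with perimeter $L_\perp$ whose Gram matrix satisfies $\theta(\mathbf G)=L_\perp/(2\beta_k)$.*

*Proof.* Take the Brownian-bridge covariance
$$G_{ij}=\kappa\left(\min\{i,j\}-\frac{ij}{k+1}\right),\qquad\kappa:=\frac{L_\perp^2}{k(k+1)}.$$
Every edge then has length $L_\perp/(k+1)$. The minor $\det\mathbf G_S$ equals $\kappa^{|S|}/(k+1)$ times the product of the gaps between consecutive elements of $\{0\}\cup S\cup\{k+1\}$. This product is at least $k+1-|S|$, so
$$(\det\mathbf G_S)^{1/|S|}\ge\kappa\left(1-\frac{|S|}{k+1}\right)^{1/|S|}\ge\kappa\,(k+1)^{-1/k}=\frac{L_\perp^2}{4\beta_k^2}.$$
The second inequality follows from the concavity of $\log(1-x)$. Equality holds throughout when $|S|=k$. ∎

### A. Proof of Theorem 8

Fix a small $\delta>0$. Suppose that the current cost is at most $c$, where $c\ge21c^*/\delta$, and rescale so that $c=1$. Lemma 14 gives a corridor with $r=\delta/7$. The projection onto $E$ of a path that follows it has length at most $6\delta/7$.

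Take $\mathbf G$ from Lemma 16 with $k=2$ and $L_\perp=1-2\delta$. By the triangle inequality, paths that follow the corridor and have a Gram matrix near $\mathbf G$ cost less than $1-\delta$. Since $b\le1/2$, Lemma 15 reduces the cost below $(1-\delta)c$ within
$$2\left\lceil\left(\frac{(1+\delta)\beta_2}{1-2\delta}\right)^n\right\rceil$$
draws, with probability tending to one.

At most $\lceil1/\delta\rceil$ such stages halve the cost, and $\gamma=42/\delta$ makes the argument valid in all of them. Choosing $\delta$ with $(1+\delta)/(1-2\delta)<1+\varepsilon$ proves the theorem. ∎

### B. Proof of Theorem 10

Let $\Lambda$ be the supremum in the statement. It is finite because $\theta_F(c)>0$.

*Upper bound.* Fix $\varepsilon>0$ and costs $c_0=\gamma_0\ge\dots\ge\gamma_l=c$, with $l\ge1$ and $b(\gamma_{i-1})\le(1+\varepsilon)b(\gamma_i)$. For each $i\ge1$, choose a solution of cost less than $\gamma_i$ and thickness at least $\theta_F(\gamma_i)/(1+\varepsilon)$.

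Since $F$ is open, small balls around its projected waypoints form a corridor that satisfies Lemma 15. The cost therefore falls from $\gamma_{i-1}$ to below $\gamma_i$ within $O(((1+\varepsilon)^3\Lambda)^n)$ draws, with probability tending to one. The number of stages does not depend on $n$.

*Lower bound.* Fix $c'\in[c,c_0]$ and write $b=b(c')$ and $\theta=\theta_F(c')$. Let $0<\Lambda'<b/\theta$ and $N=\lfloor\Lambda'^{\,n}\rfloor$, and choose $J$ with $\beta_{J+1}>\Lambda'$. Consider the first $N$ draws, ignoring any made after the cost falls below $c'$.

By (3), the probability that they form a path of length less than $c'$ with more than $J$ distinct waypoints tends to zero. By the definition of $\theta_F$, any other solution of cost less than $c'$ contains $j\le J$ distinct draws in $X_{\rm PHS}(c')$ whose Gram determinant is at most $\theta^{2j}$. As in Theorem 6, the probability of this for given indices is at most its value for independent uniform states in $X_{\rm PHS}(c')$.

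For such states the determinant is $\prod_{i=1}^jh_i^2$, where $h_i$ is the distance from $\mathbf y_i$ to the span of its predecessors. Given those predecessors, $h_i/b$ is the norm of the projection of a uniform point of the unit $n$-ball onto $\nu=n-d-i+1$ dimensions. This projection has density at most $\zeta_{n-\nu}/\zeta_n$. For $a:=n-d-J\le\nu-1$, the conditional moment therefore satisfies
$$E\left[(h_i/b)^{-a}\right]\le\frac{\nu\,\zeta_\nu\,\zeta_{n-\nu}}{(\nu-a)\,\zeta_n}\le e^{o(n)}.$$
By Markov's inequality, the determinant is at most $\theta^{2j}$ with probability at most $e^{o(n)}(\theta/b)^{jn}$. Multiplying by $N^j$ and summing over $j\le J$ gives a quantity that tends to zero. Hence $P(D_n\le N)\to0$, which completes the proof of the limit.

*The ratio.* Solutions in the extrusion project to solutions in $F$, so they have at least $k$ waypoints. Comparing the limit for $c=c_0=c'$ with Theorem 6 gives $b(c')/\theta_F(c')\ge\beta_k$.

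Conversely, let $L_0$ be the cost of a $k$-waypoint solution in $F$ and let $c'>L_0$. Lift this solution by the polygon of Lemma 16 with any $L_\perp<c'-L_0$. The result costs less than $c'$, so
$$\frac{b(c')}{\theta_F(c')}\le\beta_k\,\frac{c'}{c'-L_0},$$
which tends to $\beta_k$. ∎

## Appendix D: Proof of Theorem 11

**Lemma 17 (The probability of following a corridor).** *Consider a $(k,d,r,\rho)$-corridor and let $C$ depend on $k$ and $d$. If $n\ge C$ and $c\ge Cr$, then a uniform path in $\Pi_k(c)$ follows the corridor and is shorter than $c':=(1-1/n)c$ with probability at least*
$$\left(\frac{\rho\sqrt n}{Cc}\right)^{kd}e^{-Cnr^2/c^2}.$$

*Proof.* Let $n':=n-d$. Let $L_E$ be the length of the path projected onto $E$, and let $L_\perp$ be the perimeter of the closed polygon $\mathbf 0,\mathbf y_1,\dots,\mathbf y_k,\mathbf 0$. Let $\omega$ be the measure of $\{\mathbf y:L_\perp<1\}$ in $\mathbb R^{kn'}$.

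Call a polygon *balanced* if every edge has length at least $L_\perp/(4(k+1))$. Apply Theorem 4 in $\mathbb R^{n'}$ with $c_{\min}=0$. By (5), an unbalanced proposal has some $\tau_j<1/(2(k+1))$. Each $\tau_j$ has mean $1/(k+1)$ and variance $O(1/n')$, and $A\to1$. For large $n$, the balanced polygons of perimeter less than one therefore have measure at least $\omega/2$.

Suppose that a path follows the corridor and that its polygon is balanced. Its projected edges have length at most $2r$. With $r':=8(k+1)r$,
$$\ell_j\le\|\mathbf y_{j+1}-\mathbf y_j\|\sqrt{1+r'^2/L_\perp^2},$$
and summing gives $L^2\le L_\perp^2+r'^2$. For $c\ge4r'$, the paths in the statement thus have measure at least
$$(\zeta_d\rho^d)^k\,\frac\omega2\,(c'^2-r'^2)^{kn'/2}\ge\frac{\omega\,\rho^{kd}c^{kn'}}{C}\,e^{-Cnr^2/c^2}.\tag{6}$$

Every path satisfies $L^2\ge L_E^2+L_\perp^2$ by Minkowski's inequality, and $L_E\ge2\|\mathbf z_j\|$ for each $j$. Therefore,
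$$\lambda(\Pi_k(c))\le\omega\int(c^2-L_E^2)_+^{kn'/2}\,d\mathbf z\le\omega c^{kn'}\int e^{-2n'\sum_{j=1}^k\|\mathbf z_j\|^2/c^2}\,d\mathbf z=\omega c^{kn'}\left(\frac{\pi c^2}{2n'}\right)^{kd/2}.\tag{7}$$
Dividing (6) by (7) proves the lemma. ∎

*Proof of Theorem 11.* Call an iteration successful if it reduces the cost below $(1-1/n)c_i$. Reaching a cost below $c$ takes at most $1+n\log(c_0/c)$ successes. Alg. 2 chooses any given $k\le n$ with probability at least $2^{-k}$.

For (i), suppose that $c_i\ge\gamma c^*$ and use Lemma 14(i) with $r=\max\{3c^*,c_i/\sqrt n\}$. Lemma 17 applies when $n$ and $\gamma$ exceed an absolute constant. Here $\rho\sqrt n/c_i\ge1/9$ and $nr^2/c_i^2\le1+9n/\gamma^2$. Each iteration therefore succeeds with conditional probability at least $C^{-1}e^{-Cn/\gamma^2}$.

For (ii), use Lemma 14(ii). While $c\le c_i\le c_0$, each iteration succeeds with conditional probability at least $2^{-k}(\rho\sqrt n/(Cc_0))^{kd}e^{-CnL_0^2/c^2}$.

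In each case, the expected number of iterations is at most the required number of successes divided by this probability. ∎
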